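# Hyperbolic steady states of almost every switched affine system under delayed min-switching control are limit cycles or limits of horseshoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a discrete-time switched affine system does inside its attractor when the switching law is delayed and is designed on an inexact model. The mode matrices are invertible but otherwise arbitrary, and the model error is constant. The law has finite memory and switches on algebraic surfaces, as predictive min-switching laws do for every delay. We prove that, for Lebesgue almost every value of the affine terms, every ergodic steady state with no zero Lyapunov exponent either is a limit cycle or is approximated, in entropy and in time averages, by horseshoes that survive small time-varying perturbations. If all its exponents are negative, it is a stable limit cycle. The result holds in any dimension, with no hypothesis on how the steady state approaches the switching surfaces. Neither the exceptional parameters nor the restriction on the exponents can be removed. Under an additional LMI with sign-indefinite variables, either every bounded solution converges to one of finitely many limit cycles or the closed loop is robustly chaotic. An example exhibits chaos inside a certified attractor.

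## I. Introduction

In a switched affine system the controller chooses among finitely many modes, as it does in a digitally controlled power converter. The state cannot in general be held at the desired operating point, and the natural target is a limit cycle. Min-switching laws that stabilize a prescribed cycle were designed in [3], [4], and a predictor that compensates for a delay in the switching signal was added in [2].

Recently, Portilla, Albea and Seuret [1] treated an uncertain plant with a unit delay, using a predictor built on the nominal model. Their conditions drive the state to a bounded set around the nominal cycle. They do not describe the motion inside that set, where the model error can make the law skip or repeat phases. It is commonly expected that this motion is again a limit cycle. The question studied here is when that expectation is correct, and what happens otherwise.

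For piecewise contractions, periodic behavior is known to be typical. This was proved for planar families by Bruin and Deane [5] and on the interval by Nogueira, Pires and Rosales [6]. Gaivão and Pires [7] treated affine contractions on generic polyhedral partitions in any dimension, and Jain and Liverani [8] studied topological genericity. Contraction is essential in these works, whereas switching control is often applied to unstable modes, as in the example of [1].

For smooth systems, the corresponding tool is Katok's theory [9]: an ergodic invariant measure with no zero Lyapunov exponent is periodic or is approximated by horseshoes. With discontinuities this fails, even for contractions [10], [11]. Unconditional results exist in special low-dimensional settings [12], [13]. General theories for maps with singularities [14], [15] assume that the measure does not concentrate near the discontinuities, which is hard to verify for an unknown steady state. Lima and Sarig [16] obtain this property for one given measure of a flow by moving the boundary of a Poincaré section. That argument does not apply to a feedback loop. Moving the switching surfaces changes the steady states, and there may be uncountably many of them.

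In this work, we show that for almost every plant no such assumption is needed. We fix invertible mode matrices and a finite-memory law whose switching set has codimension one. For almost every constant value of the affine terms, *all* steady states with no zero exponent approach the switching set at most subexponentially (Lemma 3). The proof compares them all with a single weight on switching words, taken from universal coding [17]. Katok's alternative then follows in every dimension and for every delay (Theorem 1). We deduce criteria for convergence to stable limit cycles (Corollaries 1 and 2) and, under an LMI, a dichotomy for the whole closed loop (Theorem 2).

**Notation:** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The symmetric $n\times n$ matrices form $\mathbb S^n$. The bounded two-sided sequences in $\mathbb R^n$ form $\ell^\infty$, with norm $\|\cdot\|_\infty$. For a sequence $\sigma$, we write $\sigma_{[a,b)}=(\sigma_a,\dots,\sigma_{b-1})$.

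## II. Problem formulation

### A. Uncertain switched affine systems under delayed switching

Consider the closed loop
$$
q^+\in G(q,x),\qquad \sigma=\pi(q^+),\qquad x^+=A_\sigma x+B_\sigma . \tag{1}
$$
Here $x\in\mathbb R^n$ is the plant state and $\sigma\in\mathbb K=\{1,\dots,K\}$ is the active mode. The controller memory $q$ lies in a finite set $\mathbb Q$, and $\pi:\mathbb Q\to\mathbb K$. The matrices $A_j=\bar A_j+\delta A_j$ and vectors $B_j=\bar B_j+\delta B_j$ are constant. The map $G$ may depend on the nominal data $\bar A_j,\bar B_j$, but it stays fixed as $B=(B_j)_{j\in\mathbb K}\in\mathbb R^{nK}$ varies.

**Assumption 1.**

(i) Every $A_j$ is invertible.

(ii) The map $G$ has nonempty values and a closed graph. Outside a closed set $\Sigma\subset\mathbb R^n$, every $G(q,\cdot)$ is single-valued and locally constant.

(iii) Every bounded part of $\Sigma$ can be covered by $O(r^{1-n})$ balls of radius $r$, as $r\to0$.

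This assumption is in force throughout. Item (i) holds for sampled continuous-time modes. Item (iii) holds when $\Sigma$ lies in the zero set of a nonzero polynomial [18]. With $d(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}$, item (ii) gives
$$
|x'-x|<d(x)\ \Longrightarrow\ G(q,x')=G(q,x)\text{ is a singleton.} \tag{2}
$$

The main example is the predictive min-switching law with delay $h\ge0$. Let $\nu$ be a periodic mode sequence with set of phases $\mathbb D_\nu=\mathbb Z/N_\nu\mathbb Z$, nominal limit cycle $\{\rho_i\}$ and weights $P_i\succ0$. The law is
$$
\sigma_k=\nu(\theta_k),\qquad \theta_{k+h}\in\operatorname*{argmin}_{i\in\mathbb D_\nu}\|\chi_k-\rho_i\|_{P_i}^2, \tag{3}
$$
where $\chi_k$ is the image of $x_k$ under the nominal modes $\nu(\theta_k),\dots,\nu(\theta_{k+h-1})$. For $h=0$ this is the law of [3], and for $h=1$ that of [1].

Law (3) has the form (1) with $q_k=(\theta_{k-1},\dots,\theta_{k+h-1})$. If two costs coincide identically in $x$ for some $q$, we keep only one of the two indices. All remaining ties occur on quadrics, so (ii) and (iii) hold. These ties may be broken arbitrarily.

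### B. Limit cycles, horseshoes and steady states

A *complete solution* is a sequence $z=(x_k,q_k)_{k\in\mathbb Z}$ satisfying (1), with switching signal $\sigma_k=\pi(q_{k+1})$. Those with $\|x\|_\infty\le R$ form a set $\mathcal X_R$, which is compact in the product topology and invariant under the time shift $S$. Put $\mathcal X=\bigcup_R\mathcal X_R$. The transition matrix of the *homogeneous equation* $e_{k+1}=A_{\sigma_k}e_k$ along $z$ is denoted by $\Phi_z(k,l)$.

**Definition 1 (Limit cycle).** A limit cycle is a periodic solution, possibly of period one, that avoids $\Sigma$ and whose monodromy matrix has no eigenvalue of modulus one. It is *stable* if this matrix is Schur, and *unstable* otherwise. A solution *locks* onto it if, after a time shift, their controller states eventually agree and the difference of their plant states tends to zero.

Around the points of a stable limit cycle, the periodic Lyapunov inequality provides small ellipsoids, disjoint from $\Sigma$, each mapped into the interior of the next. A solution that enters one of them with the corresponding controller state locks onto the cycle. The inclusions survive small time-varying perturbations, so the ellipsoids form a robust limit cycle in the sense of [3].

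**Definition 2 (Robust horseshoe).** A robust horseshoe is a set of $m\ge2$ distinct words in $\mathbb K^N$ such that every two-sided concatenation of them is the switching signal of a bounded complete solution. This must remain true when arbitrary time-varying terms of norm at most some $\varepsilon_0>0$ are added to the $A_j$ and $B_j$. The entropy of the horseshoe is $N^{-1}\log m$.

**Definition 3 (Steady state).** A steady state is an ergodic $S$-invariant Borel probability measure $\mu$ on some $\mathcal X_R$. Its exponents are the Lyapunov exponents of $\Phi_z(k,0)$. It is *hyperbolic* if none of them is zero, and *neutral* otherwise. Writing $\mu[w]=\mu\{\sigma_{[0,N)}=w\}$, its entropy is
$$
H(\mu)=\lim_{N\to\infty}-\frac1N\sum_{w\in\mathbb K^N}\mu[w]\log\mu[w].
$$

### C. Preliminary results from ergodic theory

Besides Birkhoff's theorem and Poincaré recurrence, we use four classical facts. See [19] for the first and [20] for the others.

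**(F1) Oseledets' theorem.** Let $\mu$ be hyperbolic, and let $\alpha>0$ be smaller than the absolute values of its exponents. On an invariant set of full measure there are measurable complementary projections $\Pi^s(z),\Pi^u(z)$ with $\Phi_z(k,0)\Pi^s(z)=\Pi^s(S^kz)\Phi_z(k,0)$. There is also a measurable $C(z)\ge1$, with $\log C(S^kz)=o(|k|)$, such that for $k\ge0$
$$
\|\Phi_z(k,0)\Pi^s(z)\|\le C(z)e^{-\alpha k},\qquad \|\Phi_z(-k,0)\Pi^u(z)\|\le C(z)e^{-\alpha k}. \tag{4}
$$
If all exponents are negative, then $\Pi^u=0$. If instead $\mu$ is neutral, then almost every $z$ admits a nonzero homogeneous solution with $\log|e_k|=o(|k|)$ as $k\to\pm\infty$.

**(F2) Shannon–McMillan–Breiman theorem.** Almost surely $-N^{-1}\log\mu[w]\to H(\mu)$, both for $w=\sigma_{[0,N)}$ and for $w=\sigma_{[-N,0)}$.

**(F3) Existence of steady states.** The *limit set* of a bounded forward solution consists of the complete solutions that are limits of its shifts by times tending to infinity. For every continuous real function of $(x_k,q_k,q_{k+1})$, the limit set carries a steady state under which the mean of the function is at least the upper limit of its time averages along the solution.

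**(F4) Variational principle.** Suppose that a compact set of forward solutions is mapped into itself by the shift, and that its switching signals contain $e^{NH+o(N)}$ words of length $N$. Then there are steady states, whose forward halves lie in that set, with entropy arbitrarily close to $H$.

### D. Objectives

Our objectives are:

- to find one set of affine terms, of full measure, on which all hyperbolic steady states of (1) can be described;
- to characterize, on that set, convergence to stable limit cycles.

## III. Steady-state analysis

### A. Definition of the typical plants

The first lemma provides one weight that dominates every steady state up to a subexponential factor. It is a version of the universal measures of coding theory [17].

**Lemma 1.** There is a positive function $p$ on finite words, with $\sum_{w\in\mathbb K^N}p(w)\le1$ for every $N$, that has the following properties.

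(a) Let $\mu$ be a steady state of any system (1) with $K$ modes, and let $\eta>0$. Almost surely, for all large $N$, the inequality $\mu[w]\le e^{\eta N}p(w)$ holds for $w=\sigma_{[0,N)}$ and for $w=\sigma_{[-N,0)}$.

(b) If a shift-invariant set of switching signals contains $e^{o(N)}$ words of length $N$, then $p(w)\ge e^{-o(N)}$ uniformly over these words.

*Proof.* Let $\beta$ be a probability vector on $\mathbb K^\ell$ with positive rational entries. For $w\in\mathbb K^N$, put
$$
p_\beta(w)=\prod_{t=0}^{N-\ell}\beta\big(w_{[t,t+\ell)}\big)^{1/\ell}.
$$
Let $F_s(w)$ be the product of the numbers $\beta(w_{[t,t+\ell)})$ over those $t$ in this range with $t\equiv s \pmod \ell$. The corresponding blocks are disjoint and leave fewer than $2\ell$ letters uncovered, so $\sum_wF_s(w)\le K^{2\ell}$. Since $p_\beta$ is the geometric mean of $F_0,\dots,F_{\ell-1}$, it is at most their arithmetic mean. Hence $\sum_wp_\beta(w)\le K^{2\ell}$. Enumerate all pairs $(\ell_i,\beta_i)$, $i\ge1$, and set
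$$
p=\sum_{i\ge1}2^{-i}K^{-2\ell_i}p_{\beta_i}.
$$

For (a), choose $\ell$ large and $\beta$ close to the law of $\sigma_{[0,\ell)}$, so that
$$
-\frac1\ell\sum_{u\in\mathbb K^\ell}\mu[u]\log\beta(u)<H(\mu)+\frac\eta2 .
$$
Birkhoff's theorem, in either time direction, gives $p(w)\ge e^{-N(H(\mu)+\eta/2)}$ for large $N$. By (F2), $\mu[w]\le e^{-N(H(\mu)-\eta/2)}$ for large $N$.

For (b), let $n_\ell$ be the number of words of length $\ell$ that occur, and choose $\beta\ge1/(2n_\ell)$ on them. Then $p_\beta(w)\ge(2n_\ell)^{-N/\ell}$ for every word $w$ of length $N$ that occurs. The claim follows because $\ell^{-1}\log(2n_\ell)\to0$. ∎

Fix reference terms $B^0\in\mathbb R^{nK}$ and consider the family
$$
B_j=B_j^0+(I-A_j)v,\qquad v\in\mathbb R^n. \tag{5}
$$
The variable $y=x-v$ satisfies $y^+=A_\sigma y+B^0_\sigma$. Thus (5) describes the plant $B^0$ observed through a sensor with constant offset $v$.

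For $w\in\mathbb K^{2k}$, let $(\hat y_t)_{0\le t\le2k}$ be the unique solution of $\hat y_{t+1}=A_{w_t}\hat y_t+B^0_{w_t}$ that minimizes $|\hat y_0|^2+|\hat y_{2k}|^2$. Its midpoint $c(w)=\hat y_k$ is linear in $B^0$ and does not depend on $v$. For an integer $R\ge1$ and a rational $\varepsilon>0$, define
$$
\mathcal D_k(v)=\big\{w\in\mathbb K^{2k}:\ |c(w)|\le R,\ d(c(w)+v)\le e^{-\varepsilon k}\big\},\qquad U_k(v)=\sum_{w\in\mathcal D_k(v)}p(w).
$$

We call $v$ *regular* for $B^0$ if $\limsup_k k^{-1}\log U_k(v)<0$ for every pair $(R,\varepsilon)$. Let $\mathcal G$ be the set of all $B$ that can be written as (5), for some $B^0$ and some $v$ regular for $B^0$. This set depends only on the $A_j$ and on $\Sigma$.

**Lemma 2.** For every $B^0$, the nonregular offsets form a set of Hausdorff dimension at most $n-1$. The set $\mathcal G$ has full Lebesgue measure in $\mathbb R^{nK}$.

*Proof.* It suffices to fix $(R,\varepsilon)$ and to consider $v$ in a fixed ball. Divide $\mathbb R^n$ into cubes of side $r_k=e^{-\varepsilon k}$. For each $w$, the offsets with $w\in\mathcal D_k(v)$ lie within $r_k$ of a translate of a fixed bounded part of $\Sigma$. They therefore meet at most $C'r_k^{1-n}$ cubes, with $C'$ independent of $k$ and $w$.

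Fix $\eta>0$. The total weight of the words is at most one, so the set $\{U_k\ge e^{-\eta k}\}$ meets at most $C'e^{\eta k}r_k^{1-n}$ cubes. An offset that violates regularity for $(R,\varepsilon)$ belongs to this set for infinitely many $k$. The series $\sum_ke^{\eta k}r_k^{1-n+s}$ converges for $s>n-1+\eta/\varepsilon$. Hence these offsets have dimension at most $n-1+\eta/\varepsilon$. Let $\eta\to0$.

The nonregular pairs $(B^0,v)$ form a Borel set, which is null by Fubini's theorem. So some $v_0$ is regular for almost every $B^0$. With $v=v_0$, the map $B^0\mapsto B$ in (5) is a translation, which proves the second claim. ∎

### B. Behavior near the switching set

The next lemma is the central step. The set $\mathcal G$ was defined without reference to any steady state, and it serves for all hyperbolic ones at once.

**Lemma 3.** Let $B\in\mathcal G$, and let $\mu$ be a hyperbolic steady state. For $\mu$-almost every $z$, we have $d(x_k)>0$ for all $k$, and
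$$
\lim_{k\to\pm\infty}\frac1{|k|}\log d(x_k)=0.
$$

*Proof.* Write $B$ as in (5), with $v$ regular. Choose an integer $R$ such that $y_k=x_k-v$ satisfies $|y_k|\le R-1$ almost surely, and fix a rational $\varepsilon\in(0,\alpha)$.

Let $w=\sigma_{[0,2k)}$ and $e_t=y_t-\hat y_t$. Then $e$ solves the homogeneous equation. By minimality of $\hat y$, both $|e_0|$ and $|e_{2k}|$ are at most $3R$. Moreover,
$$
e_k=\Phi_z(k,0)\Pi^s(z)e_0+\Phi_z(k,2k)\Pi^u(S^{2k}z)e_{2k}.
$$
By (F1), almost surely and for all large $k$,
$$
|y_k-c(w)|\le3R\big(C(z)+C(S^{2k}z)\big)e^{-\alpha k}\le\tfrac12e^{-\varepsilon k}.
$$
For such $k$ we have $|c(w)|\le R$, and therefore
$$
d(x_k)\le\tfrac12e^{-\varepsilon k}\ \Longrightarrow\ w\in\mathcal D_k(v). \tag{6}
$$

Since $v$ is regular, there is $\eta>0$ with $U_k(v)\le e^{-3\eta k}$ for large $k$. Consider the event that $w\in\mathcal D_k(v)$ and $\mu[w]\le e^{2\eta k}p(w)$. Its probability is at most $e^{2\eta k}U_k(v)\le e^{-\eta k}$. By the Borel–Cantelli lemma, it almost surely occurs for only finitely many $k$.

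By Lemma 1(a), the second condition in this event holds for all large $k$. Hence $w\notin\mathcal D_k(v)$ for all large $k$, and (6) gives $d(x_k)>\frac12e^{-\varepsilon k}$. The same argument with $w=\sigma_{[-2k,0)}$ applies to $d(x_{-k})$. Since $\varepsilon$ is arbitrarily small and $d\le1$, the limit follows.

In particular, almost every solution meets $\Sigma$ only finitely often. Poincaré recurrence then gives $\mu\{x_0\in\Sigma\}=0$. ∎

We now glue pieces of solutions together. The scheme follows Katok [9]. In the affine setting it reduces to a linear equation.

**Lemma 4.** Let $M\ge1$, $0<r\le1/(8M^2)$ and $Me^{-\alpha N}\le1/8$. Let $Y$ be a subset of the invariant set in (F1) on which
$$
C(z)\le M,\qquad d(x_k)\ge M^{-1}e^{-\alpha|k|}\quad\text{for all }k\in\mathbb Z. \tag{7}
$$
Assume that $q_0$ is constant on $Y$, and that $x_0$ and $\Pi^s$ each vary by at most $r$ on $Y$. Let $z^1,\dots,z^m\in Y\cap S^{-N}Y$.

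Then, for every $a\in\{1,\dots,m\}^{\mathbb Z}$, there is a complete solution avoiding $\Sigma$ with
$$
q_{iN+t}=q^{a_i}_t,\qquad |x_{iN+t}-x^{a_i}_t|\le4Mr\qquad(i\in\mathbb Z,\ 0\le t<N).
$$
It is a limit cycle if $a$ is periodic. There is $\varepsilon_0>0$, independent of $a$, such that the same controller sequence is realized by a bounded solution under every time-varying perturbation of norm at most $\varepsilon_0$.

*Proof.* Let $\sigma$ be the concatenated switching signal. Write $\Phi_i$ for the transition matrix of $z^{a_i}$. Write $\Pi_i^s,\Pi_i^u$ for the projections at $z^{a_i}$, and $\tilde\Pi_i^s,\tilde\Pi_i^u$ for those at $S^Nz^{a_i}$.

*Prescribed jumps.* For $\xi\in\ell^\infty$, define a homogeneous solution on each block by
$$
e^i_t=\Phi_i(t,0)\Pi_i^s\xi_i-\Phi_i(t,N)\tilde\Pi_i^u\xi_{i+1},\qquad0\le t\le N.
$$
The jumps between blocks are
$$
e^i_0-e^{i-1}_N=\xi_i+(\Pi_i^s-\tilde\Pi_{i-1}^s)\xi_i-\Phi_i(0,N)\tilde\Pi_i^u\xi_{i+1}-\Phi_{i-1}(N,0)\Pi_{i-1}^s\xi_{i-1}.
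$$
As an operator acting on $\xi$, the right side differs from the identity by at most $r+2Me^{-\alpha N}<1/2$ in norm. Every $g\in\ell^\infty$ is therefore the jump sequence of some $\xi$ with $\|\xi\|_\infty\le2\|g\|_\infty$. By (4),
$$
|e^i_t|\le4M\|g\|_\infty\,e^{-\alpha\min\{t,N-t\}}. \tag{8}
$$

*The glued solution.* Take $g_i=x_N^{a_{i-1}}-x_0^{a_i}$, so that $\|g\|_\infty\le r$. Then $x_{iN+t}=x^{a_i}_t+e^i_t$ is well defined at the junctions and solves the plant equation along $\sigma$. Applying (7) at both ends of the block, and then (8), we obtain
$$
d(x^{a_i}_t)\ge M^{-1}e^{-\alpha\min\{t,N-t\}}\ge2|e^i_t|.
$$
By (2), the controller makes the same transitions as it does on $z^{a_i}$. Since $q_N^{a_{i-1}}=q_0^{a_i}$, we have a solution of (1). It satisfies $d(x_k)\ge e^{-\alpha N}/(2M)$ for all $k$.

*Invertibility.* Define $T$ on $\ell^\infty$ by $(Te)_k=e_{k+1}-A_{\sigma_k}e_k$. If $Te=0$, then
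$$
e_{iN}=\Phi_i(0,N)\tilde\Pi^u_ie_{(i+1)N}+\Phi_{i-1}(N,0)\Pi^s_{i-1}e_{(i-1)N}+(\Pi^s_i-\tilde\Pi^s_{i-1})e_{iN}.
$$
Thus $\sup_i|e_{iN}|\le\frac12\sup_i|e_{iN}|$, and $e=0$. To solve $Te=f$, solve it from zero on each block and cancel the resulting jumps by the first step. Hence $T$ is invertible, with $\|T^{-1}\|\le\Lambda$ for some $\Lambda$ independent of $a$.

If $a$ is periodic, injectivity of $T$ makes $x$ periodic. It also excludes monodromy eigenvalues of modulus one, since these would give a nonzero bounded homogeneous solution.

*Persistence.* Under perturbations $\Delta A_k,\Delta B_k$, the sequence $x+e$ solves the plant equation if $e=T^{-1}(\Delta A(x+e)+\Delta B)$. For $\Lambda\varepsilon_0\le1/2$, this equation has a solution with $\|e\|_\infty\le2\Lambda\varepsilon_0(\|x\|_\infty+1)$. For small $\varepsilon_0$, this bound is below $e^{-\alpha N}/(2M)$ for every $a$, and (2) applies again. ∎

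### C. Main result

**Theorem 1.** Under Assumption 1, let $B$ belong to the full-measure set $\mathcal G$. Then every hyperbolic steady state $\mu$ of (1) satisfies exactly one of the following statements.

(a) It is carried by a limit cycle.

(b) It is not periodic and has a positive exponent. For every $\varepsilon>0$ and every continuous vector-valued function $\varphi(x,q)$, there is a robust horseshoe of entropy at least $H(\mu)-\varepsilon$ whose periodic concatenations are realized by unstable limit cycles. Over each of these cycles, the mean of $\varphi$ is within $\varepsilon$ of $\int\varphi(x_0,q_0)\,d\mu$.

In particular, a steady state whose exponents are all negative is carried by a stable limit cycle.

*Proof.* The numbers $b_N=\max_{w\in\mathbb K^N}\mu[w]$ are nonincreasing. Let $b$ be their limit.

*Case $b>0$.* The words with $\mu[w]\ge b$ form an infinite, finitely branching tree. An infinite branch is a one-sided switching signal of positive probability. By Poincaré recurrence, it is periodic. By ergodicity, almost every $z$ follows it from arbitrarily negative times onward. So $\sigma$ is almost surely a shift of one periodic signal.

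The exponents of $\mu$ are then the logarithms of the moduli of the monodromy eigenvalues, divided by the period. None of these moduli equals one, so the bounded sequence $x$ is determined by $\sigma$ and is periodic. Thus $(x_k,q_k)$ ranges over a finite set. By Lemma 3 it avoids $\Sigma$, so it evolves deterministically. A two-sided orbit of a map on a finite set is periodic. Ergodicity now gives (a), and the cycle is stable if the exponents are negative.

*Case $b=0$.* Here $\mu$ is not periodic. By Lemma 3, there is $M$ such that (7) holds on a set of positive measure. Choose $r\le1/(8M^2)$ so small that $\varphi$ changes by at most $\varepsilon/2$ when a state in the support of $\mu$ is moved by at most $4Mr$. On the set where (7) holds, both $x_0$ and $\Pi^s$ are bounded. A finite partition of it therefore yields a set $Y$ as in Lemma 4, with $\mu(Y)>0$.

Suppose that all exponents are negative, and let $z,z'\in Y$. If their controller states agree at times $0,\dots,t$, then
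$$
|x_t-x'_t|\le Mre^{-\alpha t}<d(x_t).
$$
By (2), they also agree at time $t+1$. All solutions in $Y$ thus have the same forward switching signal, which gives $b\ge\mu(Y)>0$. This contradiction shows that $\mu$ has a positive exponent.

Let $Y_N$ consist of the $z\in Y\cap S^{-N}Y$ such that
$$
\mu[\sigma_{[0,N)}]\le e^{-N(H(\mu)-\varepsilon/2)},\qquad\Big|\frac1N\sum_{t=0}^{N-1}\varphi(x_t,q_t)-\int\varphi\,d\mu\Big|\le\frac\varepsilon2 .
$$
By ergodicity, $\mu(Y\cap S^{-N}Y)$ tends to $\mu(Y)^2$ in the Cesàro sense. Together with (F2) and Birkhoff's theorem, this gives $\mu(Y_N)\ge\mu(Y)^2/2$ for infinitely many $N$. For such $N$, the number $m$ of distinct words $\sigma_{[0,N)}$ occurring on $Y_N$ satisfies
$$
m\ge\tfrac12\mu(Y)^2\max\big\{b_N^{-1},\ e^{N(H(\mu)-\varepsilon/2)}\big\}.
$$
Take $N$ so large that $m\ge2$, $N^{-1}\log m\ge H(\mu)-\varepsilon$ and $Me^{-\alpha N}\le1/8$. Apply Lemma 4 with one solution from $Y_N$ for each word. This gives the robust horseshoe, its limit cycles and the estimate on the means of $\varphi$.

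It remains to show that these cycles are unstable. Let $a$ be periodic, and change only $a_0$. On nonpositive times, the two glued solutions differ by a bounded homogeneous solution. If the monodromy matrix were Schur, this difference would vanish. The two solutions would then coincide at time zero and, since they avoid $\Sigma$, at all later times. This contradicts the change of $a_0$. ∎

**Remark 1.** By Lemma 2, the conclusion also holds for *every* plant $B^0$ and all sensor offsets outside a set of Hausdorff dimension at most $n-1$. For law (3), a countable intersection gives one full-measure set of errors $\delta B$ that works for all delays.

**Remark 2.** Neither restriction in Theorem 1 can be removed.

- The contracted rotation $x^+=\lambda x+\delta \pmod 1$, with $0<\lambda<1$, is a two-mode system. For exceptional $\delta$ its rotation number is irrational [10], which gives an aperiodic steady state with a negative exponent.
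- Take $n=1$, $A_1=A_2=1$ and $B_2<0<B_1$, with mode 1 for $x<0$ and mode 2 for $x>0$. All forward solutions are bounded and all steady states are neutral. If $B_1/B_2$ is irrational, no periodic switching signal has a bounded solution. So for almost every such $B$ there is neither a limit cycle nor a horseshoe.

Theorem 1 has the following consequences for individual solutions.

**Corollary 1.** Under Assumption 1, let $B\in\mathcal G$.

(a) A bounded solution locks onto a stable limit cycle if and only if its limit set carries a steady state whose exponents are all negative.

(b) Suppose that $\mathcal X=\mathcal X_R$ for some $R$. Then every bounded solution locks onto one of finitely many stable limit cycles if and only if there is no neutral steady state and no unstable limit cycle.

(c) Suppose that there is no neutral steady state, and let $\varphi$ be a continuous real cost. Then the supremum of $\limsup_N N^{-1}\sum_{k<N}\varphi(x_k,q_k)$ over bounded solutions equals the supremum of the means of $\varphi$ over limit cycles, stable or not.

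*Proof.* In (a), such a steady state is a stable limit cycle by Theorem 1. The solution therefore enters one of its ellipsoids with the correct controller state, and locks. The converse is immediate.

For sufficiency in (b), Theorem 1 shows that all steady states are stable limit cycles. By (F3) and (a), every bounded solution locks. If there were infinitely many such cycles, a sequence of distinct ones would converge to some $z\in\mathcal X_R$. At some time, $z$ lies in the interior of an ellipsoid of a stable cycle, with the correct controller state. All late terms of the sequence would then lock onto that one cycle, which is impossible.

For necessity, almost every solution of a steady state belongs to its own limit set, by recurrence. Every steady state is therefore one of the stable cycles.

Statement (c) follows from (F3) and Theorem 1. ∎

For law (3), the criterion in (a) can be read from the controller output. Say that a *phase slip* occurs at time $k$ if $\theta_{k+1}\ne\theta_k+1$.

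**Corollary 2.** Consider law (3) with invertible matrices $A_j$. Suppose that, for some $\lambda\in(0,1)$ and $\kappa>1$,
$$
A_{\nu(i)}^\top P_{i+1}A_{\nu(i)}\preceq\lambda^2P_i,\qquad P_j\preceq\kappa^2P_i\qquad(i,j\in\mathbb D_\nu).
$$
Then, for almost every $\delta B$ and every delay $h$, each bounded solution locks onto a stable limit cycle or has phase slips with lower asymptotic frequency at least $\log(1/\lambda)/\log\kappa$.

*Proof.* Suppose that the lower frequency is smaller than this bound. By (F3), the limit set carries a steady state whose slip probability $f$ is also smaller. Along a homogeneous solution, $\|e_k\|_{P_{\theta_k}}$ is multiplied by at most $\lambda$ at an ordinary step and by at most $\lambda\kappa$ at a slip. All exponents are thus at most $\log\lambda+f\log\kappa<0$. Apply Corollary 1(a) and Remark 1. ∎

### D. An LMI condition for a complete dichotomy

Neutral steady states can be excluded by a Lyapunov inequality whose variables have no sign constraint, a classical device in hyperbolic dynamics. Let $\mathbb T\subset\mathbb Q^2$ contain all transitions $(q_k,q_{k+1})$ of solutions in $\mathcal X$. For instance, it may consist of all transitions allowed by $G$. Let $H_{\rm top}$ be the exponential growth rate of the number of switching words occurring in $\mathcal X$, with $H_{\rm top}=0$ if $\mathcal X$ is empty.

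**Theorem 2.** Under Assumption 1, let $B\in\mathcal G$. Assume that there are matrices $W_q\in\mathbb S^n$, not necessarily definite, such that
$$
A_{\pi(q')}^\top W_{q'}A_{\pi(q')}-W_q\prec0\qquad\text{for all }(q,q')\in\mathbb T. \tag{9}
$$
Then exactly one of the following statements holds.

(a) $H_{\rm top}=0$, there are finitely many limit cycles, and every bounded solution locks onto one of them.

(b) $H_{\rm top}>0$, and there are robust horseshoes with entropy arbitrarily close to $H_{\rm top}$.

*Proof.* Let $e$ be a homogeneous solution along a path of $\mathbb T$, and put $V_t=e_t^\top W_{q_t}e_t$. By (9), there are constants $\gamma_1,\gamma_2>0$ with
$$
V_t-V_{t+1}\ge\gamma_1(|e_t|^2+|e_{t+1}|^2),\qquad|V_t|\le\gamma_2|e_t|^2.
$$
The differences $\Delta_k=V_{-k}-V_k$ therefore satisfy
$$
\Delta_1\ge\gamma_1|e_0|^2,\qquad\Delta_k\le\gamma_2(|e_{-k}|^2+|e_k|^2),\qquad\Delta_{k+1}\ge(1+\gamma_1/\gamma_2)\Delta_k .
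$$
Hence there are $C_0>0$ and $\vartheta\in(0,1)$ such that
$$
|e_0|\le C_0\vartheta^k\max\{|e_{-k}|,|e_k|\}\qquad(k\ge1). \tag{10}
$$
By (F1), no steady state is neutral.

Next, let $e\in\ell^\infty$ satisfy $e_{t+1}=A_{\sigma_t}e_t+g_t$ along a path of $\mathbb T$. Fix $k$ with $C_0\vartheta^k\le1/2$. On $[t-k,t+k]$, subtract the forced response that starts from zero and apply (10). This gives $|e_t|\le\frac12\|e\|_\infty+O(\|g\|_\infty)$, and hence
$$
\|e\|_\infty\le C_1\|g\|_\infty \tag{11}
$$
with $C_1$ independent of the path. In particular, $\mathcal X$ is compact. If $H_{\rm top}>0$, then (F4) and Theorem 1 give (b).

Assume now that $H_{\rm top}=0$, and write $B$ as in (5) with $v$ regular. Suppose that some $z\in\mathcal X$ has $x_0\in\Sigma$, and put $w_k=\sigma_{[-k,k)}$. By (10),
$$
|x_0-v-c(w_k)|=O(\vartheta^k).
$$
So $w_k\in\mathcal D_k(v)$ for a suitable pair $(R,\varepsilon)$ and all large $k$. Lemma 1(b) then gives $U_k(v)\ge e^{-o(k)}$, contrary to regularity. By compactness, $d\ge d_0>0$ along all solutions in $\mathcal X$.

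Fix a large $k$. Form the graph whose vertices are the words $(q_{-k},\dots,q_k)$ occurring in $\mathcal X$, and whose edges are the occurring words $(q_{-k},\dots,q_{k+1})$. Assign to each vertex the state $x_0$ of one solution in $\mathcal X$ that realizes it. By (10), any other choice differs by $O(\vartheta^k)$. Along any path, the assigned states thus solve the plant equation with error $O(\vartheta^k)$.

Consider a closed path. By (11), its monodromy matrix has no eigenvalue of modulus one, and the unique periodic solution of the plant equation is within $O(\vartheta^k)$ of the assigned states. For large $k$ this distance is below $d_0$, uniformly in the path. By (2), every closed path is realized by a limit cycle.

Suppose that two distinct closed paths of the same length $L$ start at the same vertex. Their concatenations give $2^i$ distinct controller sequences of period $iL$, all with the same $q_0$. Their switching words are also distinct, because the switching word determines $x$, and $x$ together with $q_0$ determines $q$. This would give $H_{\rm top}\ge L^{-1}\log2$.

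Every strongly connected component that contains an edge is therefore a single cycle. So every infinite forward path eventually follows one of finitely many cycles.

Finally, every sufficiently late word of length $2k+2$ in a bounded solution occurs in its limit set, and hence is an edge. The controller sequence thus eventually agrees with that of one of these limit cycles. The difference of the plant states is then a bounded homogeneous solution, which tends to zero by (10). ∎

**Remark 3.** If all $W_q\succ0$, then all exponents are negative. By Theorem 1 and (F4), only alternative (a) can occur. This is the contracting regime studied in [5]–[8].

## IV. Illustrative example

Consider law (3) with $h=1$, $n=1$, $\nu=\{1,2\}$, $\delta A_j=0$ and
$$
\bar A_1=2,\qquad\bar B_1=21,\qquad\bar A_2=\tfrac13,\qquad\bar B_2=-7.
$$
The nominal limit cycle is $\rho_1=0$, $\rho_2=21$. The weights $P_1=25$ and $P_2=4$ satisfy the periodic Lyapunov inequality. The law selects mode 1 when $-14<\chi_k<6$, and mode 2 when $\chi_k\notin[-14,6]$.

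The conditions of [1, Theorem 2] hold for $|\delta B_j|\le7$. In the notation of that paper, take $\gamma=0.1$, $\mu=10^{-5}$, $Z_1=10^{-6}$, $Z_2=0$ and $Z_3=10^{-3}$. By Schur complements, the conditions reduce to
$$
16\Big(\frac1{22.41}+\frac1{90}\Big)<1,\qquad\frac{25}9\Big(\frac1{3.51}+\frac1{90}\Big)<1,\qquad49\cdot10^{-3}<0.1,
$$
all of which are true. The closed loop thus has a certified bounded attractor.

Now let $|\delta B_j+6|\le0.1$ for $j=1,2$. Up to additive terms of size at most $0.1$, the modes are $x^+=2x+15$ and $x^+=x/3-13$. Since $\chi_k=x_{k+1}-\delta B_{\sigma_k}$, at times $k\ge1$ mode 1 is active if $-19.9<x_k<-0.1$, and mode 2 is active if $x_k>0.1$.

Start in mode 1 with $x_0\in J=[-13.2,-7.8]$. Then $x_1\in[-11.5,-0.5]$, so mode 1 is used again. The state increases by at least $1.7$ per step until mode 2 is used, at a point of $[-0.1,15.3]$. That step returns the state to $J$. The switching signal therefore consists of blocks $1^i2$ with $i\ge2$, which gives
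$$
\Phi(N,0)\ge(4/3)^{N/3}.
$$

All these solutions stay in $[-13.2,15.3]$. Two initial states that produce the same word of length $N$ are thus within $28.5\,(4/3)^{-N/3}$ of each other. This has two consequences.

- Distinct initial states produce distinct switching signals. Hence at most countably many $x_0\in J$ lock onto a limit cycle.
- The number of words grows at an exponential rate of at least $\frac13\log\frac43$. By (F4), there is a steady state with positive entropy and a positive exponent. Theorem 1 then gives robust horseshoes for almost every $\delta B$ in the box.

For $\delta B_1=\delta B_2=-6$, the same attractor also contains the stable limit cycle
$$
-19.68\ \to\ -24.36\ \to\ -21.12\ \to\ -20.04\ \to\ -19.68,
$$
with modes $1,2,2,2$ and multiplier $2/27$. Both alternatives of Theorem 1 can therefore occur inside one certified attractor.

## V. Conclusions

This paper described the hyperbolic steady states of switched affine systems with invertible modes, under finite-memory laws whose switching set has codimension one. For almost every constant value of the affine terms, each of them is a limit cycle or is approximated by robust horseshoes, whatever the dimension and the delay. For these plants, a failure to settle on stable limit cycles is always accompanied by a zero or positive Lyapunov exponent. The discontinuity of the law cannot cause it alone.

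Neutral steady states are not classified here, and time-varying uncertainty is covered only as a small perturbation. It remains open whether the dichotomy of Theorem 2 holds without (9) when the matrices $A_j$ are also chosen outside a null set.
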